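# Limits of Fisher information regularization for superquadratic transport costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yin and Osher proposed to approximate optimal transport with a general ground cost by adding $\beta^2$ times the Fisher information to the Benamou–Brenier action. We determine when this works on a cube, for convex $C^2$ Lagrangians whose lower and upper growth exponents lie in $(2,\infty)$. Up to constant factors and an additive $O(\beta\log\frac1\beta)$, the error is an explicit nonlocal functional of the marginals. For the cost $|x-y|^p$ with $p>2$, the regularized value is finite if and only if both marginals have densities with $\rho^{1/q}\in W^{s,q}$, where $q=3-\frac2p$ and $s=\frac{p-2}{3p-2}$. In particular, it is infinite for some strictly positive Hölder continuous densities, for every $\beta>0$.

## 1. Introduction

Optimal transport distances are usually computed after a regularization. Li, Yin and Osher [13] add the Fisher information to the dynamical formulation of Benamou and Brenier [4]. On a grid this term keeps the density positive and makes the problem strictly convex, so that Newton's method applies. For the quadratic cost, the approximation is justified by its equivalence with the Schrödinger bridge problem [7, 12]. They propose the same penalty for general ground costs, and ask how it affects the problem as $\beta\to0$ [13, Section 5, question (2)].

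For the quadratic cost, the regularized value is finite exactly when both marginals have finite entropy, and it then converges to the transport cost [3, 12]. No smoothness is needed. Other costs meet an obstacle. A curve with integrable Fisher information must remove the fine oscillations of its endpoints quickly, and a superquadratic Lagrangian makes quick motion expensive.

In this paper we measure this obstacle on $\Omega=[0,1]^d$, in every dimension. Theorem 1 is a two-sided estimate of the regularization error for arbitrary marginals. It covers convex $C^2$ Lagrangians of superquadratic polynomial growth, in the sense of (H) below. For the cost $|x-y|^p$, $p>2$, put
$$\gamma=1-\frac2p,\qquad q=2+\gamma,\qquad s=\frac\gamma q=\frac{p-2}{3p-2}.\tag{1}$$
The theorem then has the following consequences.

1. The regularized value is finite if and only if $\rho^{1/q}\in W^{s,q}(\Omega)$ for both marginals. All positive $C^\alpha$ densities qualify exactly when $\alpha>s$. All nonnegative $C^\alpha$ densities qualify exactly when $\alpha\ge\gamma$.
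2. The error is comparable to $\beta^{1+\gamma}[\rho^{1/q}]^q_{W^{s,q}}$, summed over the two marginals, up to an additive $O(\beta\log\frac1\beta)$. This additive term cannot be improved uniformly in the marginals.
3. Uniform convergence over images with $n^d$ pixels holds if and only if $\beta=o(n^{-(p-2)/(2p-2)})$.

We also show that, among radial convex Lagrangians, at most quadratic growth is necessary and sufficient for the value to be finite on all positive continuous densities.

The closest earlier results concern a quadratic action. Baradat and Monsaingeon [3] build recovery sequences by adding noise to a curve, an idea we use away from the endpoints. Conforti and Tamanini [8] expand the value to second order. Monsaingeon, Tamanini and Vorotnikov [17] treat metric spaces, with a squared speed and the squared slope of a geodesically convex entropy. General costs have been studied with an entropic penalty on the plan [6, 18] and with a Fokker–Planck constraint [16]. Those problems differ from the present one when the cost is not quadratic. To our knowledge, neither a finiteness criterion nor a two-sided error estimate was available for the model of [13] with superquadratic cost.

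Several of our tools are classical. Near a constant density, the exponents (1) are those of the trace method of interpolation between $W^{-1,p}$ and $H^1$ [5]. To allow vacuum and concentration, we evaluate maximal functions along trajectories, as Crippa and De Lellis do in another setting [9]. For the converse we use a variant of Trudinger's equation [19], whose connection with non-quadratic transport is known [1]. Our monotonicity formula (13) is a parabolic form of the Díaz–Saá inequality [10]. The main new step is that its dissipation, summed over translations, controls the Fisher information.

Section 2 reviews the model and some standard facts. Section 3 states and proves the estimate. Section 4 gives examples, and Section 5 lists what remains open.

## 2. Review

Let $L:\mathbb R^d\to\mathbb R$ be convex and superlinear, and let $\mu_0,\mu_1$ be probability measures on $\Omega$. The *Fisher information* is
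$$\mathcal I(\rho)=\int|\nabla\log\rho|^2\rho\,dx=4\int|\nabla\sqrt\rho|^2dx,$$
with value $+\infty$ unless $\sqrt\rho\in H^1$. The model of [13] minimizes
$$\int_0^1\Big\{\int_\Omega L\Big(\frac m\rho\Big)\rho\,dx+\beta^2\mathcal I(\rho_t)\Big\}dt$$
over zero-flux solutions of $\partial_t\rho+\nabla\cdot m=0$ that join $\mu_0$ to $\mu_1$. By the superposition principle [2, Theorem 8.2.1] and Jensen's inequality, its value is
$$V_\beta(\mu_0,\mu_1)=\inf_X\int_0^1\big\{\mathbb E L(\dot X_t)+\beta^2\mathcal I(\rho_t)\big\}dt,\qquad \rho_t=\operatorname{law}(X_t).$$
Here $X$ ranges over random absolutely continuous paths in $\Omega$ with $\rho_0=\mu_0$ and $\rho_1=\mu_1$. Without the Fisher term we obtain $V_0$, the optimal transport cost for $c(x,y)=L(y-x)$. Finiteness of $V_\beta$ does not depend on $\beta>0$.

The functional $\mathcal I$ is convex and weakly lower semicontinuous. On a torus it is also translation invariant, so convolution does not increase it.

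*Reflection.* Let $\Pi:(\mathbb R/2\mathbb Z)^d\to\Omega$ be the folding map, which is $1$-Lipschitz. A measure or random path in $\Omega$ lifts to this torus by an independent random choice of the signs of its coordinates. Lifting preserves speed and Fisher information. Folding increases neither, the latter by convexity.

*Maximal functions.* For any Radon measure on $\mathbb R^d$, the centered maximal operator is of weak type $(1,1)$, with a constant depending only on $d$ [15, Theorem 2.19]. The same holds over one period for periodic measures and functions. To see this, bound the radii, apply the result on large cubes, and then remove the bound.

Suppose that $M$ is sublinear, of weak type $(1,1)$, and does not increase the supremum norm. If $\ell\geq0$ is continuous and $\ell(w)/w^2$ is nondecreasing, then
$$\int\ell(Mw/2)\le C\int\ell(w)\qquad\text{for }w\ge0.\tag{2}$$
Indeed, the set $\{Mw>2\lambda\}$ has measure at most $C\lambda^{-1}\int_{\{w>\lambda\}}w$. Integrate this against $d\ell(\lambda)$ and use $\int_0^w\lambda^{-1}d\ell(\lambda)\le2\ell(w)/w$.

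## 3. The regularization error

### 3.1. Problem formulation

We make the following assumption.

**(H)** $L$ is convex and $C^2$. There are $2<p\le P<\infty$, $A\ge1$, and a convex increasing bijection $\ell$ of $[0,\infty)$ with $\ell(1)=1$, such that $\ell(w)/w^p$ is nondecreasing, $\ell(w)/w^P$ is nonincreasing, and
$$A^{-1}\ell(|v|)-A\le L(v)\le A\,\ell(|v|)+A.$$

Examples are $|v|^p$, $\sum_i|v_i|^p$, $|v|^2+|v|^4$ and $|v|^p\log(e+|v|^2)$. In this section, the constants $c,C>0$ depend only on $d$ and the data in (H).

Let $\gamma=1-2/p$, and define $\Theta(g)=g/\ell^{-1}(g^2)$ with $\Theta(0)=0$. Then $\Theta(1)=1$ and
$$\lambda^\gamma\Theta(g)\le\Theta(\lambda g)\le\lambda^{1-2/P}\Theta(g)\le\lambda\Theta(g)\qquad(\lambda\ge1).\tag{3}$$
For $a,b\ge0$ and $r>0$, set
$$\theta(a,b)=\frac{|a-b|}{\max(a,b)},\qquad f_r(a,b)=\max(a,b)\,\theta(a,b)^2\,\Theta\Big(\frac{\theta(a,b)}r\Big),$$
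with $\theta(0,0)=0$. For $\mu=\rho\,dx$, define
$$\mathcal E_\beta(\mu)=\int_\Omega\int_\Omega f_{|x-y|/\beta}\big(\rho(x),\rho(y)\big)\frac{dx\,dy}{|x-y|^d}.$$
Put $\mathcal E_\beta(\mu)=\infty$ if $\mu$ has no density. We call $\mu$ *admissible* if $\mathcal E_\beta(\mu)<\infty$. By (3), this does not depend on $\beta$.

If $\ell(w)=w^p$, then $\Theta(g)=g^\gamma$. Since $\theta/q\le1-(1-\theta)^{1/q}\le\theta$, in this case
$$\mathcal E_\beta(\mu)\asymp\beta^\gamma\int_\Omega\int_\Omega\frac{|\rho(x)^{1/q}-\rho(y)^{1/q}|^q}{|x-y|^{d+\gamma}}\,dx\,dy=\beta^\gamma[\rho^{1/q}]_{W^{s,q}}^q.\tag{4}$$

We need a substitute for the triangle inequality. If $a_l\ge0$ and $a_l\to a_\infty<\infty$, then
$$f_r(a_0,a_\infty)\le C\sum_{l\ge0}(l+1)^6f_r(a_l,a_{l+1}).\tag{5}$$
To prove this, let $m=\max(a_0,a_\infty)$ and assume $\theta=\theta(a_0,a_\infty)>0$. Project the sequence onto $[m/2,m]$. The projected endpoints differ by at least $m\theta/2$, so the $l$-th projected step has length at least $m\theta/(4(l+1)^2)$ for some $l$. For this $l$ we have $\max(a_l,a_{l+1})\ge m/2$ and $\theta(a_l,a_{l+1})\ge\theta/(4(l+1)^2)$. Now (3) gives (5).

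The analysis takes place on a torus $\mathbb T=(\mathbb R/\Lambda\mathbb Z)^d$ of arbitrary side $\Lambda$. No constant will depend on $\Lambda$. For a probability density $\rho$ on $\mathbb T$, let
$$D(h,r)=\int_{\mathbb T}f_r\big(\rho(x),\rho(x+h)\big)dx,\qquad\omega(r)=\sup_{|h|\le r}D(h,r),\qquad E(\rho)=\int_{\mathbb R^d}D(h,|h|)\frac{dh}{|h|^d}.$$
With $r_j=2^{-j}$, we have
$$E(\rho)\asymp\sum_{j\in\mathbb Z}\omega(r_j).\tag{6}$$
The upper bound on $E$ follows from (3). For the lower bound, (5) gives $D(h,r)\le C(D(h',r)+D(h-h',r))$. Averaging over $2r\le|h'|\le3r$ yields
$$\omega(r)\le C\int_{r\le|h|\le4r}D(h,|h|)\,|h|^{-d}dh.$$

Finally, the action of a random path on $\mathbb T$ is
$$\mathcal A(X)=\int_0^1\big\{\mathbb E\,\ell(|\dot X_t|)+\mathcal I(\rho_t)\big\}dt.$$

### 3.2. Properties of the regularized problem

**Theorem 1.** *Assume* (H). *Let $\mu_0,\mu_1$ be probability measures on $\Omega$, let $0<\beta\le\frac18$, and put $\mathcal E=\mathcal E_\beta(\mu_0)+\mathcal E_\beta(\mu_1)$. Then*
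$$c\,\beta\,\mathcal E-C\beta\ \le\ V_\beta(\mu_0,\mu_1)-V_0(\mu_0,\mu_1)\ \le\ C\beta\,\mathcal E+C\beta\log\frac1\beta.\tag{7}$$
*If both marginals are admissible, then $V_\beta-V_0=O(\beta\log\frac1\beta)$. Otherwise $V_\beta=+\infty$ for every $\beta>0$.*

The term $\beta\mathcal E$ is paid in two time layers of length $\beta$, one at each endpoint. After rescaling, these layers are described by two lemmas.

(1) Every curve of finite action starts at a density with finite $E$.

**Lemma 2.** *If $\mathcal A(X)<\infty$, then $\rho_0$ has a density and $E(\rho_0)\le C(1+\mathcal A(X))$.*

(2) Every such density can be smoothed at a comparable cost.

**Lemma 3.** *If $E(\rho)<\infty$, there is a random path with $\rho_0=\rho$ and $\mathcal A(X)+\mathcal I(\rho_1)\le C(1+E(\rho))$.*

*Proof of Lemma 2.* We write $\eta_r=r^{-d}\eta(\cdot/r)$ and regard measures on $\mathbb T$ as periodic measures on $\mathbb R^d$.

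**Step 1: kernels.** Let $K$ be a smooth radial probability density supported in the unit ball. Let $\varphi$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$. Let $\mathcal K$ consist of the translates of $K$ and $K_{1/2}$ by vectors of length at most $3$. For every $\kappa\in\mathcal K$,
$$\kappa+|\nabla\kappa|+|\nabla\varphi|\le C\varphi,\qquad \kappa-\varphi=\nabla\cdot\psi\quad\text{with }|\psi|\le C\varphi.\tag{8}$$
The first bound is clear. For radial $\kappa$, take
$$\psi(x)=x|x|^{-d}\int_0^{|x|}(\kappa-\varphi)(u)\,u^{d-1}du.$$
This field is bounded. For $|x|\ge1$ the integral equals $\int_{|x|}^\infty\varphi(u)u^{d-1}du$, so $|\psi|\le C\varphi$. A translation by $z$ adds the field $z\int_0^1\kappa(\cdot+\lambda z)\,d\lambda$, which is bounded and has bounded support.

For $w\ge0$, define
$$M_tw=\sup_{j\ge0}\frac{\varphi_{r_j}*(w\rho_t)}{\varphi_{r_j}*\rho_t}.$$
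Since $\varphi$ is radially decreasing, $M_t$ is dominated by the centered maximal operator of $\rho_t$. Let $v_t(y)=\mathbb E\big[\,|\dot X_t|\,\big|\,X_t=y\big]$. Along each path, set
$$g(t)=M_t|\nabla\log\rho_t|(X_t),\qquad k(t)=\tfrac12\max\big(|\dot X_t|,\,M_tv_t(X_t)\big),$$
$$H(t)=g(t)^2+\ell\Big(\frac1{2t}\int_0^tk\Big).$$
Apply (2) to $M_t$ and to the time average $t^{-1}\int_0^t$. Together with Jensen's inequality for $v_t$, this gives
$$\mathbb E\int_0^1H\,dt\le C\mathcal A(X).\tag{9}$$

**Step 2: the oscillation seen by one particle.** Fix $r=r_j$ with $j\ge0$, and $\kappa\in\mathcal K$. Let
$$R(t)=\frac{\kappa_r*\rho_t}{\varphi_r*\rho_t}(X_t)\in[0,C].$$
By (8), $|(\kappa_r-\varphi_r)*\rho_t|\le Cr\,\varphi_r*|\nabla\rho_t|$. Hence $|R(t)-1|\le Cr\,g(t)$ for almost every $t$.

The numerator and denominator of $R$ are expectations of periodized kernels evaluated at $X_t-X'_t$, where $X'$ is an independent copy of $X$. They are therefore absolutely continuous in $t$. By (8), their derivatives are bounded by $Cr^{-1}k(t)\,\varphi_r*\rho_t(X_t)$. Thus $|R'|\le Ck/r$.

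Let $a_j=\min\big(1,\sup_{\kappa\in\mathcal K}|R(0)-1|\big)$. The two bounds above show that $b_j=a_j/C_0$, for a suitable constant $C_0\ge1$, satisfies
$$2b_j\le r_j\sqrt{H(t)}+\frac t{r_j}\,\ell^{-1}(H(t))\qquad\text{for a.e. }t\in(0,1).\tag{10}$$
For $b_j>0$, put
$$\lambda_j=\frac{b_j}{r_j},\qquad\tau_j=r_j^2\,\Theta(\lambda_j)=\frac{b_jr_j}{\ell^{-1}(\lambda_j^2)}.$$
By (3), $\tau_j\le1$. If $t\le\tau_j$ and $H(t)<\lambda_j^2$, both terms on the right of (10) are smaller than $b_j$. Consequently $H\ge\lambda_j^2$ almost everywhere on $(0,\tau_j)$.

For $n\in\mathbb Z$, consider the indices $j$ with $2^n\le\lambda_j<2^{n+1}$. For these indices, $\tau_j$ is within a factor $2$ of $4^{-j}\Theta(2^n)$. The sum of these $\tau_j$ is thus at most $C$ times the largest one, and so at most $C|\{H\ge4^n\}|$. Summing over $n$ gives
$$\sum_{j\ge0}a_j^2\,\Theta(a_j/r_j)\le C\sum_j\lambda_j^2\tau_j\le C\sum_n4^n|\{H\ge4^n\}|\le C\int_0^1H\,dt.\tag{11}$$

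**Step 3: return to the density.** Let $u_j=K_{r_j}*\rho_0$. Let $\delta_j$ be the supremum of $\int_{\mathbb T}f_{r_j}(u_j,u)\,dx$ over $u=u_{j+1}$ and $u=u_j(\cdot+h)$ with $|h|\le r_j$. Each such $u$ equals $\kappa_{r_j}*\rho_0$, where $\kappa$ is $K_{1/2}$ or $K(\cdot+h/r_j)$. Write $\theta=\theta(u_j,u)$ and bound $\max(u_j,u)$ by $u_j+u$. Then
$$\int_{\mathbb T}f_{r_j}(u_j,u)\,dx\le\mathbb E\int_{|z|\le2}(K+\kappa)(z)\,\big[\theta^2\Theta(\theta/r_j)\big](X_0+r_jz)\,dz.$$
Both $K(\cdot+z)$ and $\kappa(\cdot+z)$ belong to $\mathcal K$, so $\theta(X_0+r_jz)\le2a_j$. By (9) and (11),
$$\sum_{j\ge0}\delta_j\le C\mathcal A(X).$$

For $r,\theta\le1$, (3) implies $\theta\le r^{\gamma/2}+\theta^2\Theta(\theta/r)$. Hence $\|u_j-u_{j+1}\|_{L^1}\le2r_j^{\gamma/2}+\delta_j$. It follows that $u_j$ converges in $L^1$ and almost everywhere, and the limit is a density of $\rho_0$.

Finally, use (5) along the chains from $u_j(x)$ to $\rho_0(x)$ and from $u_j(x+h)$ to $\rho_0(x+h)$, and once more to join them. Since $f_{r_j}\le2^{-\gamma l}f_{r_{j+l}}$, we obtain
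$$\omega(r_j)\le C\sum_{l\ge0}(l+1)^6\,2^{-\gamma l}\,\delta_{j+l}\qquad(j\ge0).$$
For $j<0$ we have $\omega(r_j)\le2r_j^{-\gamma}$. Summing over $j$ and using (6) proves the lemma. ∎

*Proof of Lemma 3.* We smooth $\rho$ by a nonlinear diffusion whose kinetic cost is bounded by its Fisher information.

**Step 1: the flow.** Choose a smooth odd function $G$ with $G'(a)\asymp1/\Theta(1+|a|)$. By (3),
$$G(a)\le C\int_0^a\frac{db}{\Theta(b)}\le C\,\ell^{-1}(a^2)\quad(a\ge0),\qquad G(a)-G(\tfrac34a)\ge\frac{c\,a}{\Theta(a)}\quad(a\ge1).\tag{12}$$
We apply $G$ to vectors componentwise. Let $\rho^\varepsilon$ be the convolution of $\rho$ with the heat kernel at time $\varepsilon$, and solve
$$\partial_t\rho_t=\nabla\cdot\big(\rho_t\,G(\xi_t)\big),\qquad\xi_t=\nabla\log\rho_t,\qquad\rho_0=\rho^\varepsilon.$$
For $w=\log\rho_t$, the equation reads
$$\partial_tw=\sum_i\big\{G'(\partial_iw)\,\partial_{ii}w+\partial_iw\,G(\partial_iw)\big\}.$$
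Its coefficients depend only on $\nabla w$, so each $\partial_jw$ obeys the maximum principle. We may therefore modify the nonlinearities outside the initial range of $\nabla w$ and obtain a uniformly parabolic equation with a bounded lower order term. The classical theory [11, Chapter V, §8] then gives a global smooth periodic solution.

The curve $\rho_t$ is the law of a flow with velocity $-G(\xi_t)$. By (12) and (H), $\ell(|G(\xi)|)\le C|\xi|^2$. It remains to bound $\int_0^1\mathcal I(\rho_t)\,dt$.

**Step 2: a Lyapunov functional.** Define
$$F_r(a,b)=\int_0^\infty\big\{(be^{-y}-a)_++(ae^{-y}-b)_+\big\}\,\Theta(y/r)\,dy.$$
This function is symmetric and convex. Suppose $b\ge a>0$ and let $z=\log(b/a)$, so that $\theta(a,b)=1-e^{-z}$. If $z\le1$, then $F_r\le z(b-a)\Theta(z/r)$. If $z>1$, then $F_r\le2b\,\Theta(1/r)$. In both cases $F_r\le Cf_r$, and this extends to $a=0$ by continuity.

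The functional
$$S(\rho)=\sum_{i=1}^d\int_{\mathbb R}\int_{\mathbb T}F_{|h|}\big(\rho(x),\rho(x+he_i)\big)\,dx\,\frac{dh}{|h|}$$
is convex and translation invariant. With (6), this gives $S(\rho^\varepsilon)\le S(\rho)\le CE(\rho)$.

For $b\ge a>0$ we have
$$\partial_aF_r=-\int_0^z\Theta(y/r)\,dy,\qquad\partial_bF_r=\int_0^ze^{-y}\Theta(y/r)\,dy.$$
Any translate $\tilde\rho_t$ of $\rho_t$ solves the same equation. Put $\tilde\xi=\nabla\log\tilde\rho$ and $z=\log(\tilde\rho/\rho)$, so that $\nabla z=\tilde\xi-\xi$. Integration by parts gives
$$-\frac d{dt}\int F_r(\rho_t,\tilde\rho_t)\,dx=\int\min(\rho_t,\tilde\rho_t)\,\Theta\Big(\frac{|z|}r\Big)\sum_k(\xi_k-\tilde\xi_k)\big(G(\xi_k)-G(\tilde\xi_k)\big)\,dx.\tag{13}$$
Every summand is nonnegative. For the translation by $he_i$, take $r=|h|$ and keep only $k=i$. Integrating in $t$ and $h$, we find
$$\sum_i\int_0^1\!\!\int_{\mathbb T}J_i(t,x)\,dx\,dt\le S(\rho^\varepsilon),\tag{14}$$
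where, with $z(h)=\log\rho_t(x+he_i)-\log\rho_t(x)$ and $g=z'(0)=\xi_i(t,x)$,
$$J_i=\rho_t(x)\int_{\mathbb R}\min(1,e^{z})\,\Theta\Big(\Big|\frac zh\Big|\Big)\,(g-z')\big(G(g)-G(z')\big)\frac{dh}{|h|}.$$

**Step 3: the dissipation controls the Fisher information.** We claim that
$$J_i\ge c\,\rho_t(x)\,g^2\qquad\text{whenever }|g|\ge1.\tag{15}$$
Replacing $h$ by $-h$ if necessary, assume $g\ge1$. Since $z$ is periodic, there is a first $h_0>0$ with $z(h_0)=gh_0/2$. On $(0,h_0)$ we have $z(h)\ge gh/2>0$. Therefore
$$J_i\ge\rho_t(x)\,\Theta(g/2)\,\frac1{h_0}\int_0^{h_0}(g-z')\big(G(g)-G(z')\big)\,dh.$$
For every real $a$,
$$(g-a)\big(G(g)-G(a)\big)\ge\big(\tfrac34g-a\big)\big(G(g)-G(\tfrac34g)\big).$$
For $a\le\frac34g$ this holds factor by factor. For $a>\frac34g$ the right side is negative and the left side is not. The mean of $z'$ on $(0,h_0)$ is $g/2$, so (12) gives
$$J_i\ge\rho_t(x)\,\Theta(g/2)\cdot\frac g4\cdot\frac{c\,g}{\Theta(g)}.$$
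By (3), this proves (15). Combining (14) and (15), we obtain
$$\int_0^1\mathcal I(\rho_t)\,dt\le d+CE(\rho).$$

**Step 4: the limit.** The paths just constructed satisfy $\mathcal A\le C(1+E(\rho))$, uniformly in $\varepsilon$. Their laws are tight because $w^p\le1+\ell(w)$. The action is lower semicontinuous, by convexity of $\ell$, lower semicontinuity of $\mathcal I$ and Fatou's lemma. A limit point as $\varepsilon\to0$ therefore starts from $\rho$ and obeys the same bound.

Choose $t_*$ with $\mathcal I(\rho_{t_*})\le\int_0^1\mathcal I(\rho_t)\,dt$, and stop the path at $t_*$. This at most doubles the action and gives the required bound on $\mathcal I(\rho_1)$. ∎

*Proof of Theorem 1.* Lift a measure $\mu$ from $\Omega$ to the torus of side $2$, and dilate space and time by $1/\beta$. Velocities are unchanged, and the Fisher information is multiplied by $\beta^2$. The functional $E$ of the dilated measure equals
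$$\int_\Omega\int_{\mathbb R^d}f_{|x-y|/\beta}\big(\rho(x),\rho(\Pi y)\big)\frac{dy\,dx}{|x-y|^d}.$$
This is at least $\mathcal E_\beta(\mu)$. It is also at most $C\mathcal E_\beta(\mu)$. Indeed, by (3), the integrand at $y$ is at most $(|x-\Pi y|/|x-y|)^{d+\gamma}$ times the integrand at $\Pi y$. These factors are at most $1$ and have a bounded sum over each fiber of $\Pi$.

Lemma 2 therefore shows that every path in $\Omega$ starting from $\mu$ satisfies
$$\int_0^\beta\big\{\mathbb E\,\ell(|\dot X_t|)+\beta^2\mathcal I(\rho_t)\big\}dt\ge c\beta\,\mathcal E_\beta(\mu)-C\beta.\tag{16}$$
Lemma 3, followed by folding, provides a path starting from $\mu$ with
$$\int_0^\beta\big\{\mathbb E\,\ell(|\dot X_t|)+\beta^2\mathcal I(\rho_t)\big\}dt+\beta^3\mathcal I(\rho_\beta)\le C\beta\big(1+\mathcal E_\beta(\mu)\big).\tag{17}$$

**Lower bound.** Let $B=[0,\beta]\cup[1-\beta,1]$. By Jensen's inequality and the local Lipschitz continuity of $L$,
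$$\int_\beta^{1-\beta}L(\dot X)\,dt\ge(1-2\beta)\,L\Big(\frac{X_{1-\beta}-X_\beta}{1-2\beta}\Big)\ge L(X_1-X_0)-C\beta-C\int_B|\dot X|\,dt.$$
We have $\mathbb EL(X_1-X_0)\ge V_0$ and $L(v)-C|v|\ge c\,\ell(|v|)-C'$. The total cost is thus at least
$$V_0+c\int_B\big\{\mathbb E\,\ell(|\dot X_t|)+\beta^2\mathcal I(\rho_t)\big\}dt-C\beta.$$
Apply (16) to $X$ and to its time reversal.

**Upper bound.** Assume $\mathcal E<\infty$, and use (17) on the two intervals of $B$. This costs at most $C\beta(1+\mathcal E)$. It leaves measures $\nu_0,\nu_1$ to be joined on $[\beta,1-\beta]$, with
$$\beta^3\mathcal I(\nu_i)+W_1(\mu_i,\nu_i)\le C\beta(1+\mathcal E).$$
Since the ground cost is Lipschitz on $\Omega\times\Omega$, there is a coupling $(U_0,U_1)$ of $\nu_0,\nu_1$ with
$$\mathbb EL(U_1-U_0)\le V_0(\mu_0,\mu_1)+C\beta(1+\mathcal E).$$

Let $Y_t$ rest at $U_0$ until time $2\beta$, move with constant velocity $u=(U_1-U_0)/(1-4\beta)$, and rest at $U_1$ from time $1-2\beta$. Let $Z$ be independent of $Y$, with density $\prod_i\cos^2(\pi z_i/2)$ on $[-1,1]^d$. Define
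$$X_t=\Pi\big(Y_t+\sigma(t)Z\big),\qquad\sigma(t)=\sigma(1-t)=\begin{cases}\sqrt2\,(t-\beta),&\beta\le t\le2\beta,\\ \sqrt{\beta t},&2\beta\le t\le\frac12.\end{cases}$$
By the symmetry of $Z$, the lift of $\rho_t=\operatorname{law}(X_t)$ is the lift of $\operatorname{law}(Y_t)$ convolved with $\operatorname{law}(\sigma Z)$. Hence
$$\mathcal I(\rho_t)\le\min\big(\mathcal I(\operatorname{law}Y_t),\,C\sigma^{-2}\big).$$
The two resting intervals therefore cost at most $C\beta(1+\mathcal E)$. On the middle interval, the Fisher term costs at most $C\beta\log\frac1\beta$.

For the kinetic term, let $\eta_t=X_t-Y_t$, so that $|\eta_t|\le C\sigma(t)$. For $2\beta<t\le\frac12$, the $i$-th coordinate of $\dot X$ is $\pm(u_i+\sigma'Z_i)$. The minus sign occurs only if $Y_{t,i}$ is within $\sigma$ of $\{0,1\}$. That distance is at least $|u_i|(t-2\beta)$, so in this case
$$|u_i|\le\min\Big(2,\frac\sigma{t-2\beta}\Big)\le C\sqrt{\beta/t}.$$
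For either sign, $|\dot\eta_t|\le C\sqrt{\beta/t}$. The symmetric bound holds for $t\ge\frac12$. Taylor's formula now gives
$$\int_{2\beta}^{1-2\beta}L(\dot X)\,dt\le(1-4\beta)L(u)+\nabla L(u)\cdot(\eta_{1-2\beta}-\eta_{2\beta})+C\int_{2\beta}^{1-2\beta}|\dot\eta|^2dt.$$
The right side is at most $L(U_1-U_0)+C\beta\log\frac1\beta$. This proves (7).

The last two assertions follow from (7) and $\mathcal E_\beta\le\beta^\gamma\mathcal E_1$. ∎

*Remark 1.* The lower bound in (7) uses neither the exponent $P$ nor the upper bound on $L$ in (H). Admissibility is therefore also necessary for Lagrangians of faster than polynomial growth.

## 4. Examples

In the first three examples $L(v)=|v|^p$ with $p>2$. By (4), admissibility then means $\rho^{1/q}\in W^{s,q}(\Omega)$. The modulus $\omega$ refers to the reflected density.

**Example 1: two Hölder thresholds.** A positive $C^\alpha$ density with $\alpha>s$ is admissible, because $\rho^{1/q}\in C^\alpha\subset W^{s,q}$. Now take a small $c_0>0$ and
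$$\rho(x)=1+c_0\sum_{j\ge1}2^{-js}\cos(2^j\pi x_1).$$
This density is positive and $C^s$. Translation by $r_je_1$ reverses the sign of the $j$-th mode, so $\omega(r_j)\ge c\,2^{j\gamma}2^{-jsq}=c$. By (6), $\rho$ is not admissible. Thus
$$V_0(\rho,\rho)=0,\qquad V_\beta(\rho,\rho)=+\infty\quad\text{for all }\beta>0.$$

If the density may vanish, the threshold rises to $\gamma$. Let $\rho\in C^\gamma$. On the set where $\rho(x)\ge\rho(y)$ and $\rho(x)>0$, the integrand of $\mathcal E_1$ is at most
$$\rho(x)\min\Big(1,\frac{C|x-y|^\gamma}{\rho(x)}\Big)^q|x-y|^{-d-\gamma}.$$
Its integral in $y$ is bounded uniformly in $x$, so $\rho$ is admissible.

For $0<\alpha<\gamma$ and large $j$, choose disjoint intervals $Q_j\subset[0,1]$ of length at least $cj^{-2}$, with endpoints in $2^{-j}\mathbb Z$. The density proportional to
$$\sum_j2^{-j\alpha}\sin^2(2^j\pi x_1)\mathbf 1_{Q_j}(x_1)$$
is $C^\alpha$. Translation by $r_{j+1}e_1$ gives $\omega(r_j)\ge cj^{-2}2^{j(\gamma-\alpha)}$, so it is not admissible.

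**Example 2: images.** Suppose $\rho$ is constant on each of $n^d$ equal pixels, $n\ge2$. A translation by $h$ changes its reflection by at most $C\min(1,n|h|)$ in $L^1$. Since $|a^{1/q}-b^{1/q}|^q\le|a-b|$, we get $[\rho^{1/q}]^q_{W^{s,q}}\le Cn^\gamma$. A checkerboard with two gray levels in a fixed ratio attains this order.

By Theorem 1, the largest error over pairs of such images lies between
$$c\,\beta^{1+\gamma}n^\gamma-C\beta\qquad\text{and}\qquad C\beta^{1+\gamma}n^\gamma+C\beta\log\tfrac1\beta.$$
It tends to zero as $n\to\infty$ if and only if $\beta=o(n^{-(p-2)/(2p-2)})$.

Even a single shape can fail. The von Koch snowflake has finite fractional $\gamma$-perimeter exactly when $\gamma<2-\log4/\log3$ [14, Theorem 1.1]. The uniform density on a snowflake inside $(0,1)^2$ is therefore admissible exactly when $p<2\log3/\log\frac43\approx7.64$.

**Example 3: the logarithm in (7) is needed.** Let $\mu_0$ be uniform on the cube of side $\beta$ around the center $x_0$ of $\Omega$. Let $\mu_1$ be its translate by $u=e_1/4$. Then $\mathcal E\le C$ and $V_0=|u|^p$.

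Given a path of finite cost, put $x_t=x_0+tu$ and $\sigma(t)^2=\mathbb E|X_t-x_t|^2$. We have $L(v)\ge L(u)+\nabla L(u)\cdot(v-u)+c|v-u|^2$ and $\mathbb E\int_0^1\dot X\,dt=u$. The kinetic cost is therefore at least $V_0+c\int_0^1\sigma'^2dt$.

Integrate $\nabla\rho_t$ against the field $x-x_t$, cut off between the radii $\frac18$ and $\frac14$. This gives $d-C\sigma^2\le\sigma\sqrt{\mathcal I(\rho_t)}$. For small $\beta$, it follows that $\mathcal I(\rho_t)\ge c\sigma^{-2}$ while $\sigma\le\beta^{2/3}$.

If $\sigma$ stays below $\beta^{2/3}$, the error is at least $c\beta^{2/3}$. Otherwise $\sigma$ rises from at most $C\beta$ to $\beta^{2/3}$, and we integrate $\sigma'^2+\beta^2\sigma^{-2}\ge2\beta|\sigma'|/\sigma$. In both cases $V_\beta-V_0\ge c\beta\log\frac1\beta$.

**Example 4: quadratic growth is the exact limit.** Here we do not assume (H). Let $L(v)=\ell(|v|)$, with $\ell$ convex, nondecreasing, superlinear and $\ell(0)=0$. If $\ell(w)\le C(1+w^2)$, comparison with the quadratic case [3, 12] shows that $V_\beta$ is finite for all bounded densities.

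Otherwise, choose increasing $w_j\ge1$ with $\ell(w_j)\ge(16^jw_j)^2$, and integers $k_j\in[16^jw_j,\,2\cdot16^jw_j]$. The density
$$\rho(x)=1+\sum_{j\ge2}2^{-j}\cos(\pi k_jx_1)$$
is continuous and at least $\frac12$.

Consider any path starting from $\rho$. Fix $j$, write $a=2^{-j}$, and let $y(t)=\mathbb E\cos(\pi k_jX_{t,1})$. Then $y(0)=a/2$, and integration by parts gives $\mathcal I(\rho_t)\ge(\pi k_jy(t))^2$. Put $\tau=a/(4\pi k_jw_j)$.

If $y\ge a/4$ on $[0,\tau]$, the Fisher term costs at least $c\beta^2a^316^j=c\beta^22^j$. If not, then $\mathbb E\int_0^\tau|\dot X|\,dt\ge\tau w_j$, and Jensen's inequality bounds the kinetic cost below by $\tau\ell(w_j)\ge c\,8^j$. Letting $j\to\infty$ shows that $V_\beta(\rho,\mu_1)=\infty$ for every $\mu_1$ and every $\beta>0$.

**Example 5: grid refinement.** Take $L(v)=\sum_i|v_i|^p$ with $p>2$, and fix $\beta>0$. Use the lattice of [13] with spacing $\Delta x$, a time step $\Delta t=1/T$, and the weights $g_e=(\varrho_i+\varrho_j)/2$ on edges $e=ij$. The analogue of the discrete problem in [13] minimizes
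$$\Delta t\sum_{l=0}^{T-1}\sum_e\frac{|m^l_e|^p}{(g^l_e)^{p-1}}+\frac{\beta^2\Delta t}{\Delta x^2}\sum_{l=1}^{T-1}\sum_{e=ij}g_e^l\,(\log\varrho^l_i-\log\varrho^l_j)^2$$
over probability vectors $\varrho^l$ and fluxes $m^l$ with $\varrho^{l+1}-\varrho^l+\Delta t\operatorname{div}m^l=0$. Suppose the prescribed $\varrho^0,\varrho^T$ converge weakly to $\mu_0,\mu_1$ as $\Delta x,\Delta t\to0$. If $\mu_0$ is not admissible, then the minimal values tend to $+\infty$.

To prove this, suppose they are bounded along a sequence. View $\varrho^l$ as an atomic measure, and spread $m_e^l$ and $g_e^l$ uniformly along $e$. Then
$$\int\zeta\,d(\varrho^{l+1}-\varrho^l)=\Delta t\int\nabla\zeta\cdot dm^l\qquad(\zeta\in C^1).$$
Hölder's inequality gives $W_1(\varrho^l,\varrho^{l'})\le C(|l-l'|\Delta t)^{1-1/p}$. A subsequence therefore converges to a solution $(\rho,m)$ of the continuity equation joining $\mu_0$ to $\mu_1$, with weak convergence of the densities at every time.

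In each coordinate direction, the limit of the edge weights is at most $\rho_t\,dt$. The functional $\int|dm/dg|^p\,dg$ is jointly lower semicontinuous and nonincreasing in $g$, so the limit has finite kinetic cost.

Moreover, $g_e(\log\varrho_i-\log\varrho_j)^2\ge4(\sqrt{\varrho_i}-\sqrt{\varrho_j})^2$. The discrete Fisher information thus controls the squared $H^1$ seminorm of the multilinear interpolant of $(\varrho/\Delta x^d)^{1/2}$. Rellich's theorem at each time and Fatou's lemma give $\int_0^1\mathcal I(\rho_t)\,dt<\infty$. Hence $V_\beta(\mu_0,\mu_1)<\infty$, which contradicts Theorem 1.

## 5. Discussion

Under (H), Fisher information regularization approximates the transport cost exactly when both marginals are admissible. For the power costs with $p>2$, a fractional Sobolev condition takes the place of finite entropy. This does not conflict with the strict convexity obtained in [13] on a fixed grid. As Example 5 shows, the obstruction appears when the grid is refined.

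Three questions are not settled here.

1. Is admissibility sufficient when $L$ grows faster than every power? The bounds (12) use $P<\infty$.
2. What is the exact criterion for barely superquadratic growth, such as $|v|^2\log|v|$? Example 4 shows that finite entropy is not enough.
3. What is the sharp rate for a fixed admissible pair? The marginals in Example 3 depend on $\beta$, so that example only shows that the uniform estimate is sharp.
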